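\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\def\T{^{\top}}
\newcommand{\bb}{\mathbf}
\newcommand{\On}{O_n}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Network Flows that Solve Linear Equations\\ at a Rate Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time network flows for the equation $\bb z=\bb H\bb y$ in $m$ unknowns, where each node holds one row and receives only a weighted sum of relative states. The usual linear flows slow down polynomially with the condition number $\kappa$ of $\bb H$. We construct two deterministic nonlinear flows, with $O(m)$ states per node, whose exponential rates do not depend on the equation. The ``self-conditioning'' flow solves every consistent equation over directed switching graphs that are uniformly jointly strongly connected. The ``ensemble Newton'' flow finds an exact least squares solution of every equation if, in addition, the graphs are balanced and each node knows its index. Both flows use synchronized sinusoids, and gains that must be small in terms of the network and the dimensions only. They reach accuracy $\eta$ in time $O(\log(\kappa/\eta))$, where the constant depends on the network, the dimensions and the gains. A restarted version of the first flow needs no knowledge of the network, at the cost of replacing $\log\kappa$ by $\log^2\kappa$. We also prove that uniformly Lipschitz flows need worst-case time $\Omega(\log\kappa)$, and that linear flows whose coefficients are bounded polynomials of fixed degree in $\bb H$ need $\Omega(\kappa)$.
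\end{abstract}

\section{Introduction}

A linear equation $\bb z=\bb H\bb y$, with $\bb H\in\mathbb R^{N\times m}$, can be solved by $N$ nodes that each know one row. Every node keeps an estimate of $\bb y$, averages it with the estimates of its neighbors, and moves it toward its own hyperplane. This form of constrained consensus \cite{nop} has been developed in discrete time \cite{mlm,lmnb} and in continuous time \cite{ammh,sah}. Shi, Anderson and Helmke \cite{sah} proved that their ``consensus + projection'' and ``projection consensus'' flows converge over directed switching graphs without any dwell time, and they obtained approximate least squares solutions from a large consensus gain. Exact least squares solvers followed \cite{ahu,llas,wzmc,yang}. The monograph \cite{ws} gives a recent account.

These flows are attractive because a node stores and sends only $O(m)$ numbers. Their weakness is speed. It is observed in \cite{sah} that the rate depends jointly on the graph and on the hyperplanes, and that raising the consensus gain cannot make it arbitrarily large. That paper closes by asking how solvers compare in speed, computation and communication. On a fixed undirected graph the rate of the ``consensus + projection'' flow is at most $\kappa^{-2}$, where $\kappa$ is the scaled condition number of $\bb H$, and $\kappa$ can be exponential in $N$ for very simple equations. On a balanced graph the nodes can escape this by averaging their $m\times m$ normal matrices \cite{xbl}, but then each of them stores and solves a problem of full size.

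In this paper we ask whether a flow can keep $O(m)$ states per node and have a rate that does not depend on the equation. We show that it can. The contributions are as follows.

\begin{itemize}
\item For consistent equations and uniformly jointly strongly connected directed graphs, we give a flow with $3m+2$ states per node that turns the equation into an equivalent, well conditioned one while solving it. After a transient proportional to $\log\kappa$, the error decays at a rate independent of $\bb H$ and $\bb z$ (Theorem \ref{thm1}). The nodes need no indices, out-degrees or balanced weights. They need a common clock and gains suited to the network. Restarts remove the need to tune the gains, with a transient of order $\log^2\kappa$ (Theorem \ref{thm2}).

\item For arbitrary equations, when the graphs are also balanced and the nodes know their indices, we give a flow with $5m+1$ states per node that converges to an exact least squares solution. Neither the admissible gains nor the rate depend on $\bb H$, $\bb z$ or the accuracy sought (Theorem \ref{thm4}).

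\item The order $\log\kappa$ is optimal among uniformly Lipschitz flows. Linear flows whose coefficients are bounded polynomials of fixed degree in $\bb H$ need time of order at least $\kappa$, however many states they have (Theorem \ref{thm3}).
\end{itemize}

Our bounds are polynomial in the dimensions and in two mixing parameters of the network. The degrees are large and have not been optimized, so the improvement is in the dependence on $\kappa$.

The difficulty is that the nodes never agree exactly on the auxiliary variables. With gains independent of $\bb H$, their disagreement can exceed the smallest singular value of $\bb H$ by an arbitrary factor. We show that the disagreement acts only as a \emph{relative} perturbation of the stored rows, so that it cannot stop a small singular value from growing (Lemma \ref{lem:key}).

Section \ref{sec:problem} defines the flows and discusses earlier work. Sections \ref{sec:exact} and \ref{sec:ls} treat exact and least squares solutions. Section \ref{sec:examples} gives examples and Section \ref{sec:concl} concludes.

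\subsection*{Notation and Terminology}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest $\ell^1$ norm of a row. The pseudoinverse of $\bb H$ is $\bb H^+$, and $\bb 1$ is the vector of ones. Differential equations are understood in the sense of Carath\'eodory.

\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equations}

Let $N\ge2$ and $\mathrm V=\{1,\dots,N\}$. Node $i\in\mathrm V$ knows the row $\bb h_i\T$ and the entry $z_i$ of
\begin{equation}\label{eq}
\bb z=\bb H\bb y,\qquad \bb y\in\mathbb R^m .
\end{equation}
We assume $\bb H\ne0$ and $\|\bb h_i\|\le1$ for all $i$. The equation is \emph{consistent} if it has at least one solution. No rank condition is imposed. Let $\sigma$ be the smallest nonzero singular value of $\bb H$, and put
\[
\kappa:=\sqrt N/\sigma\ge1 .
\]
For unit rows, $\kappa$ is the scaled condition number $\|\bb H\|_F\|\bb H^+\|$.

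\subsection{Network Communication Structures}

The weights $a_{ij}(t)$ are measurable, with $0\le a_{ij}(t)\le a^*$. The weight $a_{ij}(t)$ is zero when the arc $(j,i)$ is absent. If the nodes communicate a variable $\xi$, node $i$ receives only
\[
\C_i(\xi):=\sum_{j}a_{ij}(t)(\xi_j-\xi_i).
\]
Following \cite{sah}, the network is \emph{$\delta$-uniformly jointly strongly connected} ($\delta$-$\mathsf{UJSC}$), where $\delta>0$, if for some $T>0$ and every $s\ge0$ the arcs with $\int_s^{s+T}a_{ij}\,dt\ge\delta$ form a strongly connected graph. It is \emph{balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.

Write the consensus flow $\dot\xi_i=\C_i(\xi)$ as $\dot\xi=-\bb L(t)\xi$, and let $\Phi(t,s)$ be its transition matrix. It is row stochastic, and doubly stochastic for a balanced network. We measure the network by two parameters.

\begin{definition}
The network is $(\tau,\rho)$-mixing, where $\tau,\rho>0$, if for every $s\ge0$ all entries of $\Phi(s+\tau,s)$ are at least $\rho$ and any two of its rows are at $\ell^1$ distance at most $1$.
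\end{definition}

\begin{lemma}\label{lem:mix}
Every $\delta$-$\mathsf{UJSC}$ network is $(\tau,\rho)$-mixing for some $\tau,\rho$ that depend only on $N,T,\delta,a^*$.
\end{lemma}

This standard fact is proved in Appendix A. On unbalanced graphs $\tau$ and $1/\rho$ may be exponential in $N$. We set
\[
n:=Nm/\rho\ge4 .
\]

\subsection{Distributed Flows}

Both flows have parameters $\gamma>0$ and $M\ge1$. Put
\[
\varepsilon:=\gamma/M^2,\qquad s_k(t):=\sqrt2\,\sin(k\gamma t/M),\quad k=1,2,\dots
\]
The signals $s_k$ are orthonormal for the mean over the period $2\pi M/\gamma$.

In the first flow, node $i$ holds a working equation $\ip{\bb g_i}{\bb y}=\zeta_i$, a carrier equation $\ip{\bb v_i}{\bb y}=\nu_i$, and an estimate $\bb x_i$. All nodes use the probe $\bb p(t)=(s_1(t),\dots,s_m(t))\T$ and a constant $\beta>0$.

\medskip
\noindent[{\bf ``Self-Conditioning'' Flow}]:
\begin{equation}\label{flow1}
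\begin{aligned}
\dot{\bb v}_i&=\C_i(\bb v)+\gamma\big(\ip{\bb g_i}{\bb p}\bb g_i-\bb v_i\big),
&\qquad \dot\nu_i&=\C_i(\nu)+\gamma\big(\ip{\bb g_i}{\bb p}\zeta_i-\nu_i\big),\\
\dot{\bb g}_i&=\varepsilon\big(\bb g_i-\ip{\bb g_i}{\bb v_i}\bb v_i\big),
&\dot\zeta_i&=\varepsilon\big(\zeta_i-\ip{\bb g_i}{\bb v_i}\nu_i\big),\\
\dot{\bb x}_i&=\C_i(\bb x)+\beta\big(\zeta_i-\ip{\bb g_i}{\bb x_i}\big)\bb g_i .
\end{aligned}
\end{equation}
It starts from $\bb g_i=\bb h_i$, $\zeta_i=z_i$, $\bb v_i=0$, $\nu_i=0$ and arbitrary $\bb x_i$.

In the second flow the equations are left unchanged, and node $i$ learns a search direction $\bb b_i$. The node uses its index only to select the signal $s_i$.

\medskip
\noindent[{\bf ``Ensemble Newton'' Flow}]:
\begin{equation}\label{flow2}
\begin{aligned}
\dot{\bb p}_i&=\C_i(\bb p)+\gamma\big(s_i\bb h_i-\bb p_i\big),
&\qquad \dot r_i&=\gamma\big(z_i-\ip{\bb h_i}{\bb x_i}-r_i\big),\\
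\dot{\bb v}_i&=\C_i(\bb v)+\gamma\big(\ip{\bb b_i}{\bb p_i}\bb b_i-\bb v_i\big),
&\dot{\bb d}_i&=\C_i(\bb d)+\gamma\big(z_i-\ip{\bb h_i}{\bb x_i}-r_i\big)\bb h_i,\\
\dot{\bb b}_i&=\varepsilon\big(\bb b_i-\ip{\bb b_i}{\bb p_i}\bb v_i\big),
&\dot{\bb x}_i&=\C_i(\bb x)+\varepsilon\ip{\bb b_i}{\bb d_i}\bb b_i .
\end{aligned}
\end{equation}
It starts from $\bb b_i=\bb h_i$, $\bb p_i=\bb v_i=\bb d_i=0$, $r_i=0$ and arbitrary $\bb x_i$. In both flows the bold node variables lie in $\mathbb R^m$ and the others are scalars.

\medskip
\noindent{\bf Gain Assumption.} $M\ge n^{c_0}$ and $\gamma\le1/(M\tau)$.
\medskip

Here $c_0$, and $c_1$ below, are absolute constants fixed by the proofs. The assumption involves neither the entries of $\bb H$ nor $\bb z$.

\subsection{Discussions}

\subsubsection{Geometries}

The following picture motivates the flows but is not used in the proofs. Let $\bb G$ have rows $\bb g_i\T$. If all carriers in (\ref{flow1}) were equal to one vector $\bb v$, we would have $\dot{\bb G}=\varepsilon\bb G(\bb I-\bb v\bb v\T)$. All directions are inflated and one is contracted. Since $\bb v$ is a combination of the rows, it has almost no component where $\bb G$ is small. Thus small singular values grow while large ones are held back. The last line of (\ref{flow1}) is the ``consensus + projection'' flow, in its gradient form, for the working equations.

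In (\ref{flow2}), exact averaging would make $\bb P=\frac1N\sum_i\bb b_i\bb b_i\T$ obey $\dot{\bb P}=2\varepsilon(\bb P-\bb P\bb p\bb p\T\bb P)$, where $\bb p=\frac1N\sum_is_i\bb h_i$. Then $\bb P^{-1}$ is a running mean of $\bb p\bb p\T$, whose mean is $\bb H\T\bb H/N^2$. The network therefore stores an approximate inverse Hessian, one rank-one term per node, and applies it to the negative gradient tracked by the $\bb d_i$.

\subsubsection{Relation with Previous Work}

The rates in \cite{mlm,lmnb,ammh,sah,ahu,llas,wzmc} depend on the equation. Optimal first-order methods for distributed optimization reduce this dependence but leave it polynomial \cite{scaman,kovalev}. The lower bounds in those two papers concern gradient oracles in unrestricted dimension, so they do not conflict with our results.

Other methods avoid poor conditioning by exchanging matrices or bases of subspaces \cite{xbl,pcb}, or by learning a preconditioner at a server \cite{cgc}. They use order $m^2$ memory at a single location. Extrapolation from stored iterates gives finite-time solutions on fixed graphs \cite{yang}.

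The closest work with small memory is gossip-based QR factorization \cite{sgz,psg}, which also avoids a polynomial dependence on $\kappa$. These are nested algorithms. They compute a sequence of unweighted network sums, each to an accuracy that must reflect the conditioning and the final tolerance. We do not claim to use fewer messages where they apply. Each of (\ref{flow1}) and (\ref{flow2}) is a single cubic differential equation with one fixed tuning for all equations and all tolerances, and (\ref{flow1}) works when the averaging weights are unknown, unequal and changing.

Several ingredients are borrowed. The update of $\bb g_i$ is related to Oja's flow and other orthogonalizing flows \cite{oja,hm}, and to Shor's space dilation \cite{shor}. Improving an equation by pairwise row operations is studied in a centralized random setting in \cite{stein,ds}. The update of $\bb b_i$ has the form of an ensemble Kalman--Bucy filter \cite{br} with inflation. The variables $\bb d_i$ perform gradient tracking \cite{nos}. Common exciting signals are used for compressed communication in \cite[Chapter 6]{ws}.

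\section{Exact Solutions}\label{sec:exact}

\subsection{Convergence}

By Lemma \ref{lem:mix}, the following results apply to every $\delta$-$\mathsf{UJSC}$ network.

\begin{theorem}\label{thm1}
Let (\ref{eq}) be consistent, let the network be $(\tau,\rho)$-mixing, and let the Gain Assumption hold. Then for every $\beta>0$ the following hold along (\ref{flow1}).
\begin{itemize}
\item[(i)] At all times the working equations have the same solution set as (\ref{eq}). Their matrix satisfies $\|\bb G(t)\|_F\le3n$, and its smallest nonzero singular value is at least $\min\{n^{-c_1},\sigma e^{\varepsilon t/2}\}$.
\item[(ii)] For every $\bb x(0)$ there is a solution $\bb y^\flat$ of (\ref{eq}) such that, for all $t\ge0$,
\[
\max_i\|\bb x_i(t)-\bb y^\flat\|\le5e^{-\lambda(t-t_*)}\max_i\|\bb x_i(0)-\bb y^\flat\|,
\]
where $t_*=(2/\varepsilon)\ln\kappa$ and $\lambda=n^{-c_1}(\beta^{-1}+\beta\tau^2)^{-1}$.
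\end{itemize}
\end{theorem}

Take $M=n^{c_0}$, $\gamma=1/(M\tau)$ and $\beta=1/\tau$. The error is then reduced by a factor $\eta\in(0,1)$ within time $n^{O(1)}\tau\ln(5\kappa/\eta)$. If nothing is known about the network, the gains can follow a fixed schedule.

\begin{theorem}\label{thm2}
Let (\ref{eq}) be consistent and let the network be $(\tau,\rho)$-mixing. Run (\ref{flow1}) with $\beta=1$ in consecutive epochs $k=0,1,\dots$ of length $2^k$. In epoch $k$ use $M=2^{k/8}$ and $\gamma=M^{-2}$, and at its start reset the probe and all variables except the $\bb x_i$. Then there is a solution $\bb y^\flat$ such that, for every $\eta\in(0,1)$,
\[
\max_i\|\bb x_i(t)-\bb y^\flat\|\le\eta\max_i\|\bb x_i(0)-\bb y^\flat\|
\]
whenever $t\ge4\max\big\{n^{8c_0},\ \tau^8,\ 16\ln^2\kappa,\ 2n^{c_1}(1+\tau^2)\ln(5/\eta)\big\}$.
\end{theorem}

\begin{remark}\label{rem:fragile}
Consistency matters for (\ref{flow1}). If the rows are dependent, the inflation also acts on an inconsistent perturbation of $\bb z$, and we claim no robustness to such perturbations. The flow (\ref{flow2}) does not have this defect: under the assumptions of Theorem \ref{thm4} it converges for every $\bb z$.
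\end{remark}

\subsection{Discussion: Lower Bounds}

Consider the equations with $N=m=2$ and
\begin{equation}\label{family}
\bb h_1=(1,0)\T,\quad \bb h_2=(\cos\phi,\sin\phi)\T,\quad \bb z=(0,\pm\sin\phi)\T .
\end{equation}
If $\sin\phi\neq0$, the solution is $\bb y_*=(0,\pm1)\T$ and $\kappa\le2/|\sin\phi|$. We allow any flow $\dot\xi=f(t,\xi,\bb H,\bb z)$ with $\xi(0)=\xi_0(\bb H,\bb z)$, distributed or not, whose state $\xi$ contains the estimate $\bb x_1$.

\begin{theorem}\label{thm3}
Let $\kappa_0\ge2$ and $\Lambda>0$. Suppose that, at time $t$, $\|\bb x_1(t)-\bb y_*\|\le1/8$ for all equations (\ref{family}) with $|\sin\phi|\ge2/\kappa_0$.
\begin{itemize}
\item[(i)] If $f$ and $\xi_0$ are $\Lambda$-Lipschitz in $(\xi,\bb z)$ on a set containing the trajectories, then
\[
t\ge\frac1\Lambda\ln\frac{\kappa_0}{3(1+\Lambda)} .
\]
\item[(ii)] Let $f=\bb A(t,\bb H)\xi+\bb B(t,\bb H)\bb z$ and $\xi_0=\bb B_0(\bb H)\bb z$. Suppose that the three matrices are polynomials in $\bb H$ of degree at most $k\geq1$, with norms at most $\Lambda$ for all times and all $\bb H$ with unit rows. Then $t\ge C_1\kappa_0-C_2$, where $C_1,C_2>0$ depend only on $k$ and $\Lambda$.
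\end{itemize}
\end{theorem}

Part (ii) covers the two flows of \cite{sah}, started at $\bb x_i=z_i\bb h_i$, and linear saddle-point, gradient tracking and momentum flows with bounded gains. Part (i) covers (\ref{flow1}) with $\bb x(0)=0$: the proof of Theorem \ref{thm1} bounds all its states independently of $\phi$, and its vector field is polynomial in the state. Hence its speed does not come from gains that grow with $\kappa$, and its dependence on $\kappa$ has the optimal order.

\subsection{Preliminaries and Auxiliary Lemmas}

In this subsection the network is $(\tau,\rho)$-mixing and the Gain Assumption holds. We write $X=\On(Y)$ if $\|X\|\le n^cY$ for an absolute constant $c$. The implied factor never depends on $\bb H,\bb z,M,\gamma,\tau,\beta$ or $t$. The matrix norms we use agree up to such factors. We choose $c_0$ last, so that each of the finitely many terms $\On(1/M)$ below is as small as required.

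\subsubsection{Consensus Filters}

Let $\omega(t,s)$ be the largest $\ell^1$ distance between two rows of $\Phi(t,s)$. Half of it is Dobrushin's coefficient, which is submultiplicative. Therefore
\begin{equation}\label{omega}
\omega(t,s)\le2^{1-\lfloor(t-s)/\tau\rfloor}\le4\cdot2^{-(t-s)/\tau},\qquad \int_0^t\omega(t,s)\,ds\le4\tau .
\end{equation}
Also $\Phi_{ij}(t,s)\ge\rho$ for $t\ge s+\tau$, because the rows of $\Phi(t,s)$ are convex combinations of those of $\Phi(s+\tau,s)$. By (\ref{omega}), every solution of $\dot{\bb f}_i=\C_i(\bb f)$ has a common limit $\bb f_\infty$, and
\begin{equation}\label{null}
\max_i\|\bb f_i(t)-\bb f_\infty\|\le4\cdot2^{-t/\tau}\max_i\|\bb f_i(0)-\bb f_\infty\| .
\end{equation}
For matrices with $N$ rows, variation of constants gives
\begin{equation}\label{filter}
\dot{\bb Y}=-(\bb L+\gamma\bb I)\bb Y+\bb U,\quad \bb Y(0)=0
\quad\Longrightarrow\quad
\|\bb Y(t)\|_\infty\le\gamma^{-1}\sup_{s\le t}\|\bb U(s)\|_\infty .
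\end{equation}

\begin{lemma}\label{lem:track}
There is a function $\bb w(t)\in[0,1]^N$ with the following properties.
\begin{itemize}
\item[(i)] $w_j(t)\ge\rho/2$ for $t\ge1/\gamma$. If the network is balanced, then $\bb w(t)=(1-e^{-\gamma t})\bb 1/N+\On(1/M)$.
\item[(ii)] Let $\dot{\bb Z}=-(\bb L+\gamma\bb I)\bb Z+\gamma(\bb F+\Delta)$ and $\bb Z(0)=0$, where the matrices have at most $n$ columns. If $\bb F=\On(1)$, $\dot{\bb F}=\On(\gamma/M)$ and $\Delta=\On(1/M)$ on $[0,t]$, then $\bb Z(t)=\bb 1\bb w(t)\T\bb F(t)+\On(1/M)$.
\end{itemize}
\end{lemma}
{\it Proof.} Let $\bb W(t)=\int_0^t\gamma e^{-\gamma(t-s)}\Phi(t,s)\,ds$, and let $\bb w\T$ be its first row. Then $\|\bb W\|_\infty\le1$, and (\ref{omega}) gives
\[
\|\bb W-\bb 1\bb w\T\|_\infty\le4\gamma\tau\le4/M .
\]
For $t\ge1/\gamma$ we have $w_j\ge\rho(e^{-\gamma\tau}-e^{-1})\ge\rho/2$. In the balanced case every column of $\bb W$ sums to $1-e^{-\gamma t}$. This proves (i).

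Since $\dot{\bb W}=-(\bb L+\gamma\bb I)\bb W+\gamma\bb I$, the matrix $\bb Z-\bb W\bb F$ satisfies (\ref{filter}) with $\bb U=\gamma\Delta-\bb W\dot{\bb F}=\On(\gamma/M)$. This proves (ii). \eop

\subsubsection{Key Lemmas}

The next lemma serves both flows. Let $1\le m_0\le m$, and consider vectors in $\mathbb R^{m_0}$ that obey
\begin{equation}\label{core}
\dot{\bb v}_i=\C_i(\bb v)+\gamma\big(\ip{\bb g_i}{\bb p_i}\bb g_i-\bb v_i\big),\qquad
\dot{\bb g}_i=\varepsilon\big(\bb g_i-\ip{\bb g_i}{\bb u_i}\bb v_i\big),\qquad \bb v_i(0)=0 .
\end{equation}
Let $\bb G$ and $\bb V$ have rows $\bb g_i\T$ and $\bb v_i\T$, and put $\mu(t)=\min_{\|\bb e\|=1}\|\bb G(t)\bb e\|$.

\begin{lemma}\label{lem:key}
Let $\|\bb G(0)\|_F^2\le N$ and $\mu(0)>0$. Let the $\bb p_i$ be continuous, with $\bb p_i=\bb p+\On(1/M)$. Assume that $\bb p$ has period $2\pi M/\gamma$, that $\bb p=\On(1)$ and $\dot{\bb p}=\On(\gamma/M)$, and that the mean of $\bb p\bb p\T$ is at least $\bb I$. Suppose that either
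\begin{itemize}
\item[(a)] $\bb u_i=\bb v_i$ and $\|\bb p\|^2\le2m$; or
\item[(b)] $\bb u_i=\bb p_i$ and the network is balanced.
\end{itemize}
Then there is $\mu_*=n^{-c}\le1/2$, with $c$ absolute, such that for all $t\ge0$
\[
\|\bb G(t)\|_F\le3n,\qquad \mu(t)\ge\min\{\mu_*,\ \mu(0)e^{\varepsilon t/2}\}.
\]
\end{lemma}
{\it Proof.} We work on the maximal interval $[0,t_1)$ on which $\|\bb G\|_F<3n$.

\medskip
\noindent{\bf Step 1} (the disagreement is a relative perturbation). Put $\bb Q={\rm diag}(\ip{\bb g_i}{\bb p_i})$ and $\bb D={\rm diag}(\ip{\bb g_i}{\bb u_i})$. Then (\ref{core}) reads
\[
\dot{\bb V}=-(\bb L+\gamma\bb I)\bb V+\gamma\bb Q\bb G,\qquad \dot{\bb G}=\varepsilon(\bb G-\bb D\bb V).
\]
We have $\bb Q=\On(1)$, so $\bb V=\On(1)$ by (\ref{filter}). Hence $\bb D=\On(1)$ and $\dot{\bb G}=\On(\varepsilon)$.

Define an $N\times N$ matrix $\bb Z$ by
\begin{equation}\label{riccati}
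\dot{\bb Z}=-(\bb L+\gamma\bb I)\bb Z+\gamma\bb Q-\varepsilon\bb Z(\bb I-\bb D\bb Z),\qquad \bb Z(0)=0 .
\end{equation}
Let $B\ge1$, with $B=\On(1)$, be a bound for $\|\bb Q\|_\infty$. As long as $\|\bb Z\|_\infty\le2B$, (\ref{filter}) gives $\|\bb Z\|_\infty\le B+\On(M^{-2})\le 3B/2$. Thus $\bb Z$ exists on $[0,t_1)$ and $\bb Z=\On(1)$. Direct differentiation gives
\[
\frac{d}{dt}(\bb V-\bb Z\bb G)=(-\bb L-\gamma\bb I+\varepsilon\bb Z\bb D)(\bb V-\bb Z\bb G).
\]
The initial value is zero, so $\bb V=\bb Z\bb G$. The carriers are therefore combinations of the \emph{current} rows, with coefficients bounded independently of $\mu$.

Apply Lemma \ref{lem:track}(ii) to (\ref{riccati}), with
\[
\bb F={\rm diag}(\ip{\bb g_i}{\bb p}),\qquad \Delta=\bb Q-\bb F-M^{-2}\bb Z(\bb I-\bb D\bb Z).
\]
Its hypotheses hold because $\dot{\bb G}=\On(\varepsilon)$, $\dot{\bb p}=\On(\gamma/M)$ and $\bb p_i-\bb p=\On(1/M)$. With
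\[
\bb q:={\rm diag}(\bb w)\bb G\bb p,\qquad \bar{\bb v}:=\bb G\T\bb q,
\]
we obtain $\bb Z=\bb 1\bb q\T+\On(1/M)$, and hence $\bb v_i=\bar{\bb v}+\On(1/M)$. Let $\bb u=\bar{\bb v}$ in case (a) and $\bb u=\bb p$ in case (b). Then $\bb D\bb 1=\bb G\bb u+\On(1/M)$. Substitution in $\dot{\bb G}=\varepsilon(\bb I-\bb D\bb Z)\bb G$ yields
\begin{equation}\label{relative}
\dot{\bb G}=\varepsilon\big(\bb I-\bb G\bb u\bb q\T+\bb E\big)\bb G,\qquad \bb E=\On(1/M),\quad \bb u,\bb q=\On(1).
\end{equation}
In particular, $\|\bb E\|\le1/4$.

\medskip
\noindent{\bf Step 2} (upper bound). Put $\psi=\|\bb G\|_F^2$. By (\ref{relative}),
\begin{equation}\label{psi}
\dot\psi\le\varepsilon\big(3\psi-2\ip{\bb G\bb u}{\bb G\bar{\bb v}}\big).
\end{equation}
Let $t\ge1/\gamma$. In case (a), Lemma \ref{lem:track}(i) gives $\ip{\bar{\bb v}}{\bb p}\ge\frac\rho2\|\bb G\bb p\|^2$. Therefore
\[
\frac{\rho^2}{8m}\|\bb G\bb p\|^4\le\|\bar{\bb v}\|^2=\ip{\bb G\bar{\bb v}}{\bb q}\le\|\bb G\bar{\bb v}\|\,\|\bb G\bb p\| .
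\]
In case (b), the same lemma gives $\bar{\bb v}=(1-e^{-\gamma t})\bb G\T\bb G\bb p/N+\On(1/M)$. Thus
\begin{equation}\label{damp}
\ip{\bb G\bb u}{\bb G\bar{\bb v}}\ge
\begin{cases}
\rho^4\|\bb G\bb p\|^6/(64m^2)&\text{in case (a)},\\[2pt]
\|\bb G\T\bb G\bb p\|^2/(2N)-\On(1/M)&\text{in case (b)}.
\end{cases}
\end{equation}

Over one period $T_p=2\pi M/\gamma$, the matrix $\bb G$ changes by $\On(\varepsilon T_p)=\On(1/M)$. We may therefore freeze $\bb G$ on the right side of (\ref{damp}), at a cost $\On(1/M)$. For frozen $\bb G$, the mean of $\|\bb G\bb p\|^6$ is at least $\psi^3$ by Jensen's inequality. The mean of $\|\bb G\T\bb G\bb p\|^2$ is at least $\|\bb G\T\bb G\|_F^2\ge\psi^2/m$. If $\psi\ge4n^2$, then both $\rho^4\psi^3/(64m^2)$ and $\psi^2/(2Nm)$ are at least $2\psi$. Integrating (\ref{psi}) over $[t,t+T_p]\subset[1/\gamma,t_1)$, we find
\[
\psi(t)\ge4n^2\quad\Longrightarrow\quad \psi(t+T_p)-\psi(t)\le\varepsilon T_p\big(-\psi(t)+\On(1/M)\big)<0 .
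\]
Moreover, $\psi(0)\le4n^2$, and $\psi$ changes by at most $1$ on any interval of length at most $T_p$. Induction gives $\psi\le4n^2+1$ at the times $1/\gamma+kT_p<t_1$. Hence $\psi\le4n^2+2<9n^2$ on $[0,t_1)$. Since $\bb V$ is bounded too, $t_1=\infty$.

\medskip
\noindent{\bf Step 3} (lower bound). The function $\mu$ is Lipschitz. Fix a time $t$ at which $\mu>0$ and both $\mu$ and $\bb G$ are differentiable. Choose a unit vector $\bb e$ with $\bb G\T\bb G\bb e=\mu^2\bb e$ at that time. The nonnegative function $\|\bb G(\cdot)\bb e\|^2-\mu(\cdot)^2$ vanishes at $t$, so its derivative vanishes there. By (\ref{relative}),
\[
\mu\dot\mu=\ip{\bb G\bb e}{\dot{\bb G}\bb e}
=\varepsilon\big(\mu^2-\ip{\bb G\bb e}{\bb G\bb u}\ip{\bb q}{\bb G\bb e}+\ip{\bb G\bb e}{\bb E\bb G\bb e}\big).
\]
Here $\ip{\bb G\bb e}{\bb G\bb u}=\mu^2\ip{\bb e}{\bb u}$ and $|\ip{\bb q}{\bb G\bb e}|\le\mu\|\bb q\|$. Consequently
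\[
\dot\mu\ge\varepsilon\mu\big(\tfrac34-\|\bb u\|\,\|\bb q\|\,\mu\big).
\]
Choose $\mu_*=n^{-c}\le1/2$ so that $\|\bb u\|\,\|\bb q\|\,\mu_*\le1/4$ at all times. Then $\dot\mu\ge\varepsilon\mu/2$ at almost every time with $0<\mu\le\mu_*$, which proves the lemma. \eop

We also need a rate for the ``consensus + projection'' flow when the rows vary in time.

\begin{lemma}\label{lem:solve}
Let $\|\bb G(t)\|_F\le3n$ for all $t$, and $\mu(t)\ge\mu_*$ for $t\ge t_*$. Along
\[
\dot{\bb e}_i=\C_i(\bb e)-\beta\ip{\bb g_i}{\bb e_i}\bb g_i,
\]
the function $E(t)=\max_i\|\bb e_i(t)\|$ satisfies $E(t)\le2e^{-\lambda_0(t-t_*)}E(0)$, where $\lambda_0\le1/(2\tau)$ and $1/\lambda_0=\On(\beta^{-1}+\beta\tau^2)$. Without the two bounds on $\bb G$, the function $E$ is still nonincreasing.
\end{lemma}
{\it Proof.} We have
\begin{equation}\label{energy}
\frac d{dt}\|\bb e_i\|^2\le\sum_ja_{ij}\big(\|\bb e_j\|^2-\|\bb e_i\|^2\big)-2\beta\ip{\bb g_i}{\bb e_i}^2 .
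\end{equation}
Since $\Phi$ is stochastic, $E$ is nonincreasing. Put $R=3n$, let $k$ be the least integer with $2^{1-k}\le\mu_*/(8R)$, and let $\ell=(k+1)\tau=\On(\tau)$. Fix $t\ge t_*$ and define
\[
J=\int_t^{t+\ell}\sum_j\ip{\bb g_j}{\bb e_j}^2\,ds .
\]
Variation of constants in (\ref{energy}), with the lower bound $\rho$ for the entries of $\Phi$, gives
\begin{equation}\label{drop}
E(t+\ell+\tau)^2\le E(t)^2-2\beta\rho J .
\end{equation}

Let $\bar{\bb e}=\sum_j\Phi_{1j}(t+\ell,t)\bb e_j(t)$, and let $s\in[t+k\tau,t+\ell]$. The first row of $\Phi(t+\ell,t)$ is a convex combination of the rows of $\Phi(s,t)$. So variation of constants, (\ref{omega}) and the Cauchy--Schwarz inequality give
\[
\|\bb e_i(s)-\bar{\bb e}\|\le\Theta:=\frac{\mu_*}{8R}E(t)+\beta R\sqrt{\ell J},\qquad i\in\mathrm V .
\]
For some such $s$ we have $\sum_j\ip{\bb g_j(s)}{\bb e_j(s)}^2\le J/\tau$, and then
\[
\mu_*\|\bar{\bb e}\|\le\|\bb G(s)\bar{\bb e}\|\le\sqrt{J/\tau}+R\Theta .
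\]
It follows that
\[
E(t+\ell)\le\|\bar{\bb e}\|+\Theta\le\tfrac14E(t)+\On\big((\tau^{-1/2}+\beta\tau^{1/2})\sqrt J\big).
\]
Put $\chi=(\beta\tau)^{-1}+\beta\tau\ge2$. Either $E(t+\ell)\le E(t)/2$, or $E(t)^2=\On(\chi\beta J)$ and (\ref{drop}) applies. In both cases
\[
E(t+\ell+\tau)^2\le\Big(1-\frac1{C\chi}\Big)E(t)^2
\]
for some $C\ge1$ with $C=\On(1)$. Iteration proves the claim with $\lambda_0=1/(2C\chi(\ell+\tau))$. \eop

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm1}}

For any gains we have $\frac d{dt}\|\bb g_i\|^2\le2\varepsilon\|\bb g_i\|^2$. Given the $\bb g_i$, the other variables solve successive linear equations. Hence (\ref{flow1}) has a global solution.

Let $\bb y$ solve (\ref{eq}). The $2N$ numbers $\zeta_i-\ip{\bb g_i}{\bb y}$ and $\nu_i-\ip{\bb v_i}{\bb y}$ obey a homogeneous linear system and start at zero. So they remain zero, and $\bb y$ solves the working equations. The same argument applies to $\ip{\bb g_i}{\bb y}$ and $\ip{\bb v_i}{\bb y}$ for $\bb y\in\ker\bb H$. It shows that $\bb g_i$ and $\bb v_i$ remain in the row space of $\bb H$.

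Identify the row space with $\mathbb R^{m_0}$ by an orthonormal basis, and replace $\bb p$ by its projection onto this space. The mean of $\bb p\bb p\T$ is $\bb I$, and $\|\bb p\|^2\le2m$. Lemma \ref{lem:key}(a) applies with $\bb p_i=\bb p$ and $\mu(0)=\sigma$. In particular, $\bb G(t)$ has the same row space as $\bb H$. This proves (i). Since $\sigma\ge1/\kappa$, we also have $\mu(t)\ge\mu_*$ for $t\ge t_*$.

Write $\bb x_i=\bb H^+\bb z+\bb e_i+\bb f_i$, with $\bb e_i$ in the row space and $\bb f_i\in\ker\bb H$. The $\bb e_i$ obey the equation of Lemma \ref{lem:solve}, and $\dot{\bb f}_i=\C_i(\bb f)$. Set $\bb y^\flat=\bb H^+\bb z+\bb f_\infty$, and take $c_1$ large enough that $\lambda\le\lambda_0$. For $t\ge t_*$, Lemma \ref{lem:solve} and (\ref{null}) give (ii), because $\sqrt{2^2+4^2}<5$. For $t<t_*$, (ii) holds because $\max_i\|\bb x_i-\bb y^\flat\|$ is nonincreasing, by (\ref{energy}) applied to $\bb x_i-\bb y^\flat$. \eop

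\subsubsection{Proof of Theorem \ref{thm2}}

The first two paragraphs of the preceding proof hold for all gains. The $\bb f_i$ are unaffected by the resets. Hence $\bb y^\flat$ is the same in every epoch, and $\max_i\|\bb x_i-\bb y^\flat\|$ never increases.

Let $B$ be the maximum in the statement, and let $k$ be the least integer with $2^k\ge B$. Epoch $k$ ends before time $4B$. In that epoch $M\ge\max\{n^{c_0},\tau\}$, so the Gain Assumption holds. Also $\varepsilon=2^{-k/2}$, so $t_*=2^{1+k/2}\ln\kappa\le2^{k-1}$. By Theorem \ref{thm1}, the epoch multiplies the error by at most $5\exp(-\lambda2^{k-1})\le\eta$. \eop

\subsubsection{Proof of Theorem \ref{thm3}}

(i) Take $\sin\phi=2/\kappa_0$ and both signs in (\ref{family}). The two vectors $\bb z$ differ by $4/\kappa_0$. By Gr\"onwall's inequality the states at time $t$ differ by at most $4(1+\Lambda)e^{\Lambda t}/\kappa_0$. They must differ by at least $7/4$, which gives the bound.

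(ii) We use the classical method of polynomial approximation. Take the plus sign and append $\bb z$ to the state. The resulting homogeneous linear system has a matrix of norm at most $2\Lambda$ and an initial value of norm at most $1+\Lambda$. The $j$-th term of its Peano--Baker series is a trigonometric polynomial in $\phi$ of degree at most $k(j+1)+1$, with norm at most $(1+\Lambda)(2\Lambda t)^j/j!$. Put
\[
J=\big\lceil12\Lambda t+\log_2\big(8(1+\Lambda)\big)\big\rceil .
\]
For $j>J$ we have $(2\Lambda t)^j/j!\le2^{-j}$. The terms with $j>J$ therefore have total norm at most $1/8$.

Let $P(\phi)$ be one minus the second coordinate of the truncated series for $\bb x_1(t)$. Its degree is at most $D=k(J+1)+1$. We have $P(0)=1$, since $\bb z=0$ when $\phi=0$. We also have $|P(\phi)|\le1/4$ whenever $|\sin\phi|\ge2/\kappa_0$, and every angle is within $\pi/\kappa_0$ of such a point. Let $B=\max|P|\ge1$. Bernstein's inequality $\max|P'|\le DB$ gives
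\[
\tfrac34B\le B-\tfrac14\le\pi DB/\kappa_0 .
\]
Hence $k(J+1)+1\ge\kappa_0/5$, which proves (ii). \eop

\section{Least Squares Solutions}\label{sec:ls}

Row operations change the least squares solution, so we now use the flow (\ref{flow2}). The equation may be inconsistent, rank deficient, or both.

\begin{theorem}\label{thm4}
Let the network be balanced and $(\tau,\rho)$-mixing, and let the Gain Assumption hold. For any $\bb z$ and $\bb x(0)$, let $\bb y^\star$ be the least squares solution of (\ref{eq}) nearest to $\frac1N\sum_i\bb x_i(0)$. Then along (\ref{flow2}), for all $t\ge0$,
\[
\max_i\|\bb x_i(t)-\bb y^\star\|\le n^{c_1}\kappa^2\exp\big(-n^{-c_1}\varepsilon t\big)
\Big(\max_i\|\bb x_i(0)-\bb y^\star\|+\|\bb z-\bb H\bb y^\star\|\Big).
\]
\end{theorem}

With $M=n^{c_0}$ and $\gamma=1/(M\tau)$, the error falls below $\eta$ times the bracket within time $n^{O(1)}\tau\ln(2\kappa/\eta)$. By comparison, the high-gain results of \cite{sah} reach a neighborhood of $\bb y^\star$, with a gain that depends on the equation and on the radius of that neighborhood.

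\subsection{Proof of Theorem \ref{thm4}}

\noindent{\bf Step 1} (change of coordinates). As in the proof of Theorem \ref{thm1}, the vectors $\bb p_i,\bb v_i,\bb b_i,\bb d_i$ remain in the row space of $\bb H$. The components $\bb f_i$ of the $\bb x_i$ in $\ker\bb H$ obey the consensus flow. By balance, $\bb f_\infty$ is their initial average, so $\bb y^\star=\bb H^+\bb z+\bb f_\infty$.

Identify the row space with $\mathbb R^{m_0}$, so that $\bb H$ has full column rank, and put $\bb S=(\bb H\T\bb H)^{1/2}/N$. Define
\[
\bb g_i=\bb S\bb b_i,\qquad \hat{\bb v}_i=\bb S\bb v_i,\qquad \bb e_i=\bb S(\bb x_i-\bb f_i-\bb H^+\bb z),
\]
\[
\hat{\bb h}_i=\bb S^{-1}\bb h_i,\qquad \hat{\bb p}_i=\bb S^{-1}\bb p_i,\qquad \hat{\bb d}_i=\bb S^{-1}\bb d_i .
\]
This substitution is used only in the analysis. It preserves the form of (\ref{flow2}), because each inner product there pairs a variable multiplied by $\bb S$ with one multiplied by $\bb S^{-1}$. We have $\sum_i\hat{\bb h}_i\hat{\bb h}_i\T=N^2\bb I$, so $\hat{\bb h}_i=\On(1)$. The conditioning now appears only in the initial value $\bb G(0)=\bb H\bb S$, which satisfies $\|\bb G(0)\|_F^2\le N$ and $\mu(0)=\sigma^2/N=\kappa^{-2}$.

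\medskip
\noindent{\bf Step 2} (the search directions). Let $\bb p=\frac1N\sum_js_j\hat{\bb h}_j$. Then $\bb p=\On(1)$ and $\dot{\bb p}=\On(\gamma/M)$, and the mean of $\bb p\bb p\T$ is $\bb I$. Apply Lemma \ref{lem:track} to the equation for the $\hat{\bb p}_i$, with $\bb F$ the matrix whose rows are $s_j\hat{\bb h}_j\T$. This gives $\hat{\bb p}_i=(1-e^{-\gamma t})\bb p+\On(1/M)$. Since $\bb p(0)=0$, we have $e^{-\gamma t}\bb p=\On(\gamma te^{-\gamma t}/M)$. Hence $\hat{\bb p}_i=\bb p+\On(1/M)$ for all $t\ge0$.

Lemma \ref{lem:key}(b) now applies to $\bb g_i,\hat{\bb v}_i,\hat{\bb p}_i$. It gives
\begin{equation}\label{frame}
\|\bb G(t)\|_F\le3n\ \text{ for } t\ge0,\qquad \mu(t)\ge\mu_*\ \text{ for } t\ge t_*:=(4/\varepsilon)\ln\kappa .
\end{equation}
The remaining equations are linear, so the solution of (\ref{flow2}) is global.

\medskip
\noindent{\bf Step 3} (the error equations). Let $\bb r^\star=\bb z-\bb H\bb H^+\bb z$ and $\tilde r_i=r_i-r_i^\star$. Then
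\begin{equation}\label{err}
\dot{\tilde r}_i=-\gamma\big(\tilde r_i+\ip{\hat{\bb h}_i}{\bb e_i}\big),\qquad
\dot{\hat{\bb d}}_i=\C_i(\hat{\bb d})+\dot{\tilde r}_i\hat{\bb h}_i,\qquad
\dot{\bb e}_i=\C_i(\bb e)+\varepsilon\ip{\bb g_i}{\hat{\bb d}_i}\bb g_i .
\end{equation}
Let $\bar{\bb e}$ and $\bar{\bb d}$ be the averages of the $\bb e_i$ and the $\hat{\bb d}_i$. By balance, $\sum_i(\hat{\bb d}_i-r_i\hat{\bb h}_i)$ is constant, and it starts at zero. Since $\bb H\T\bb r^\star=0$, we get
\begin{equation}\label{conserved}
\bar{\bb d}=\frac1N\sum_i\tilde r_i\hat{\bb h}_i .
\end{equation}
Put
\[
X=\max_i\|\bb e_i-\bar{\bb e}\|,\qquad Y=\max_i\|\hat{\bb d}_i-\bar{\bb d}\|,\qquad \xi=\bar{\bb d}+N\bar{\bb e}.
\]
Averaging (\ref{err}) and using (\ref{conserved}) gives
\begin{align}
\dot\xi&=-\gamma\xi+\On\big(\gamma X+\varepsilon\max\nolimits_i\|\hat{\bb d}_i\|\big),\label{xi}\\
\dot{\bar{\bb e}}&=-\varepsilon\bb G\T\bb G\bar{\bb e}+\On\big(\varepsilon(\|\xi\|+Y)\big).\label{ebar}
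\end{align}

\medskip
\noindent{\bf Step 4} (a small-gain estimate). Set
\[
\lambda=\varepsilon\mu_*^2/2,\qquad \theta(t)=\exp\big(\lambda(t_*-|t-t_*|)\big).
\]
This weight allows slow growth before $t_*$ and requires decay afterwards. It satisfies $\theta(0)=1$ and $\theta(s)\le e^{\lambda(t-s)}\theta(t)$ for $s\le t$. Fix $t_1<\infty$ and write $|f|_\theta=\sup_{t\le t_1}\|f(t)\|/\theta(t)$, taking also the maximum over nodes for node variables.

Since $\lambda\le\gamma/2$ and $\lambda\le1/(2\tau)$, integration against the kernel $e^{-\gamma(t-s)}$ has gain at most $2/\gamma$ in this norm. By (\ref{omega}), integration against $\omega(t,s)$ has gain $\On(\tau)$. Let $A=\max_i\|\bb e_i(0)\|+\|\bb r^\star\|$. Variation of constants in (\ref{err}) and (\ref{xi}), together with (\ref{conserved}), gives in turn
\begin{align*}
|\tilde r|_\theta&=\On(A+|\bb e|_\theta),\\
|Y|_\theta&=\On\big(\gamma\tau(|\tilde r|_\theta+|\bb e|_\theta)\big)=\On(A+|\bb e|_\theta/M),\\
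|\hat{\bb d}|_\theta&\le|\bar{\bb d}|_\theta+|Y|_\theta=\On(A+|\bb e|_\theta),\\
|X|_\theta&=\On\big(A+\varepsilon\tau|\hat{\bb d}|_\theta\big)=\On(A+|\bb e|_\theta/M),\\
|\xi|_\theta&=\On\big(A+|X|_\theta+(\varepsilon/\gamma)|\hat{\bb d}|_\theta\big)=\On(A+|\bb e|_\theta/M).
\end{align*}
The matrix $\varepsilon\bb G\T\bb G$ is always positive semidefinite, and by (\ref{frame}) it is at least $2\lambda\bb I$ after $t_*$. So the transition matrix of the homogeneous part of (\ref{ebar}), from $s$ to $t$, has norm at most
\[
\exp\big(-2\lambda\,\big|[s,t]\cap[t_*,\infty)\big|\big)=e^{-\lambda(t-s)}\,\theta(t)/\theta(s),
\]
where $|\cdot|$ denotes length. Since $\varepsilon/\lambda=\On(1)$,
\[
|\bar{\bb e}|_\theta\le A+\On\big((\varepsilon/\lambda)(|\xi|_\theta+|Y|_\theta)\big)=\On(A+|\bb e|_\theta/M).
\]
Therefore $|\bb e|_\theta\le|\bar{\bb e}|_\theta+|X|_\theta=\On(A+|\bb e|_\theta/M)$. The number $|\bb e|_\theta$ is finite, so the Gain Assumption lets us absorb the last term. We conclude that $|\bb e|_\theta=\On(A)$, uniformly in $t_1$.

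Finally, $2\lambda t_*=4\mu_*^2\ln\kappa\le\ln\kappa$, so $\theta(t)\le\kappa e^{-\lambda t}$. Also $\|\bb S^{-1}\|=\sqrt N\kappa$. Hence
\[
\|\bb x_i(t)-\bb y^\star\|\le\|\bb S^{-1}\bb e_i(t)\|+\|\bb f_i(t)-\bb f_\infty\|
\le\On\big(\kappa^2e^{-\lambda t}A\big)+\|\bb f_i(t)-\bb f_\infty\| .
\]
Since $\|\bb S\|\le1$, the number $A$ is at most the bracket in the statement. The last term is bounded by (\ref{null}). This proves Theorem \ref{thm4}. \eop

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} Let the graph be fixed and connected, with constant symmetric weights and algebraic connectivity $\lambda_2$. Then $|\Phi_{ij}(t,0)-1/N|\le e^{-\lambda_2t}$, so we may take $\rho=1/(2N)$ and $\tau=\ln(2N)/\lambda_2$. With the gains given after Theorems \ref{thm1} and \ref{thm4}, both time bounds become
\[
(Nm)^{O(1)}\lambda_2^{-1}\ln(5\kappa/\eta).
\]
For unit rows and full column rank, the rate of the ``consensus + projection'' flow is the smallest eigenvalue of $K\bb L\otimes\bb I+{\rm diag}(\bb h_i\bb h_i\T)$ \cite{sah}. Evaluate the Rayleigh quotient at $\bb 1\otimes\bb e$, where $\bb e$ is a right singular vector for $\sigma$. It shows that this rate is at most $\sigma^2/N=\kappa^{-2}$ for every gain $K$.

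\medskip
\noindent{\bf Example 2.} On a path with unit weights, take $m=N$ and the equations $y_1=1$ and $(y_i-2y_{i-1})/\sqrt5=0$ for $2\le i\le N$. The solution has $y_N=2^{N-1}$, so $\sigma\le2^{1-N}$. By Example 1, the rate of the ``consensus + projection'' flow is at most $4^{1-N}/N$. Since $\lambda_2\ge N^{-2}$ and $\ln\kappa=O(N)$, the flow (\ref{flow1}) reduces the error by a factor $\eta$ in time $N^{O(1)}\ln(5/\eta)$.

\medskip
\noindent{\bf Example 3.} Let $\bb H=\bb H_0/U$, where $\bb H_0\ne0$ has integer entries and $U\ge\|\bb H_0\|_F$. The product of the nonzero eigenvalues of $\bb H_0\T\bb H_0$ is a positive integer, so $\sigma\ge U^{-m}$ and $\ln\kappa\le m\ln U+\ln N$. On any fixed connected undirected graph with unit weights, our time bounds are therefore polynomial in $N$, $m$, $\ln U$ and $\ln(1/\eta)$.

\section{Conclusions}\label{sec:concl}

A network flow with $O(m)$ states per node and relative state communication can have a rate that does not depend on the equation it solves. With a common clock and gains suited to the network, we proved this for consistent equations over all $\delta$-$\mathsf{UJSC}$ networks, and for least squares over balanced $\delta$-$\mathsf{UJSC}$ networks with indexed nodes. The condition number enters only through a logarithmic transient, which no uniformly Lipschitz flow can avoid. It remains open to find the best dependence on $N$ and $m$, to remove the indices from the least squares flow, and to make the first flow robust to inconsistent data. We have not analyzed discretization or rounding errors.

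\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{lem:mix}}

A nonnegative solution of the consensus flow satisfies $\dot\xi_i\ge-Na^*\xi_i+a_{ij}\xi_j$ for $j\ne i$. Hence $\Phi_{ii}(s+T,s)\ge e^{-Na^*T}$, and $\Phi_{ij}(s+T,s)\ge\delta e^{-Na^*T}$ whenever $\int_s^{s+T}a_{ij}\,dt\ge\delta$. By strong connectivity, the set of nodes reached from a given node along such arcs grows in every window until it is $\mathrm V$. So all entries of $\Phi(s+(N-1)T,s)$ are at least
\[
\rho:=\big(\min\{1,\delta\}\,e^{-Na^*T}\big)^{N-1}.
\]
The same bound holds on longer intervals. Dobrushin's coefficient of each such matrix is at most $1-N\rho$. It suffices to take $\tau=k(N-1)T$, where $k\ge1$ satisfies $(1-N\rho)^k\le1/2$. \eop

\begin{thebibliography}{99}\small

\bibitem{sah} G. Shi, B. D. O. Anderson, and U. Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017. arXiv:1510.05176.

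\bibitem{nop} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{mlm} S. Mou, J. Liu, and A. S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{lmnb} J. Liu, A. S. Morse, A. Nedi\'c, and T. Ba\c{s}ar, ``Exponential convergence of a distributed algorithm for solving linear algebraic equations,'' arXiv:1701.00554.

\bibitem{ammh} B. D. O. Anderson, S. Mou, A. S. Morse, and U. Helmke, ``Decentralized gradient algorithm for solution of a linear equation,'' \emph{Numer. Algebra Control Optim.}, vol. 6, 2016.

\bibitem{ahu} Y. Liu, C. Lageman, B. D. O. Anderson, and G. Shi, ``An Arrow-Hurwicz-Uzawa type flow as least squares solver for network linear equations,'' arXiv:1701.03908.

\bibitem{llas} Y. Liu, Y. Lou, B. D. O. Anderson, and G. Shi, ``Network flows that solve least squares for linear equations,'' arXiv:1808.04140.

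\bibitem{wzmc} X. Wang, J. Zhou, S. Mou, and M. J. Corless, ``A distributed algorithm for least square solutions of linear equations,'' arXiv:1709.10157.

\bibitem{yang} T. Yang, J. George, J. Qin, X. Yi, and J. Wu, ``Distributed least squares solver for network linear equations,'' arXiv:1810.00156.

\bibitem{ws} L. Wang and G. Shi, \emph{Distributed Flow Computing}, arXiv:2612.34330, 2026.

\bibitem{xbl} L. Xiao, S. Boyd, and S. Lall, ``A scheme for robust distributed sensor fusion based on average consensus,'' \emph{Proc. IPSN}, 2005.

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{Proc. ICML}, 2017.

\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' \emph{Proc. NeurIPS}, 2021.

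\bibitem{pcb} F. Pasqualetti, R. Carli, and F. Bullo, ``Distributed estimation via iterative projections with application to power network monitoring,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{cgc} K. Chakrabarti, N. Gupta, and N. Chopra, ``Iterative pre-conditioning for expediting the distributed gradient-descent method: The case of linear least-squares problem,'' \emph{Automatica}, vol. 137, 2022.

\bibitem{sgz} H. Strakov\'a, W. N. Gansterer, and T. Zemen, ``Distributed QR factorization based on randomized algorithms,'' \emph{Proc. PPAM}, 2011.

\bibitem{psg} K. E. Prikopa, H. Strakov\'a, and W. N. Gansterer, ``Analysis and comparison of truly distributed solvers for linear least squares problems on wireless sensor networks,'' \emph{Proc. Euro-Par}, 2014.

\bibitem{oja} E. Oja, ``A simplified neuron model as a principal component analyzer,'' \emph{J. Math. Biol.}, vol. 15, 1982.

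\bibitem{hm} U. Helmke and J. B. Moore, \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem{shor} N. Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{stein} S. Steinerberger, ``Kaczmarz Kac walk,'' arXiv preprint, 2024.

\bibitem{ds} I. Detherage and R. Shah, ``A Kaczmarz-inspired method for orthogonalization,'' arXiv preprint, 2024.

\bibitem{br} K. Bergemann and S. Reich, ``An ensemble Kalman--Bucy filter for continuous data assimilation,'' \emph{Meteorol. Z.}, vol. 21, 2012.

\bibitem{nos} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.

\end{thebibliography}
\end{document}
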